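\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\framed}[1]{\bigskip\noindent\fbox{\begin{minipage}{0.96\linewidth}#1\end{minipage}}\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Her}{Re}

\title{The Price of Universality in Unbiased Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnes et al.\ showed that one unbiased $m$-sparsification $Q$ of a vector $p$ can be optimal for many divergences at once. We study how far this extends to divergences $\Phi(Q-p)$, where $\Phi$ is convex and invariant under permutations and sign changes. Suboptimality is measured by the factor by which the error must be shrunk to match the optimum. For additively separable $\Phi$, such as $\norm{\cdot}_r^r$ and the Huber loss, the best factor that a single sparsification can guarantee is exactly $2$, for every $m$. A simple threshold rule attains it, whereas the factor of the variance-optimal rule is exactly $3$. Without separability, the best factor is of order $m$. In both classes, $2m$ nonzero coordinates suffice to match every unbiased $m$-sparsification under all losses at once, and $2m-1$ do not. For unbiased matrix approximations of rank $m+k$ competing with rank $m$, where $1\le k\le m$, the best factor is exactly $m/k$ in general and of order $(m/k)^{1/3}$ for separable losses. For $k=0$ it is infinite.
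\end{abstract}

\section{Introduction}

A vector $p\in\R^n$ is to be replaced by an \emph{unbiased $m$-sparsification}: a random vector $Q$ that has mean $p$ and never has more than $m$ nonzero coordinates. Later, someone will judge the error $Q-p$. They may look at its total size, its mean square, or its largest entry in the worst case, and we are not told which. Can one choice of $Q$ serve all of them?

There is reason to hope so. Barnes et al.~\cite{eus} proved that for positive $p$ a single rule, which they call US-PI, is optimal among nonnegative unbiased sparsifications for every divergence of the form $F(Q)+\alpha\cdot Q$ with $F$ convex and symmetric. This covers squared Euclidean distance and Kullback--Leibler divergence. But the symmetry is imposed on $Q$, and the usual measures of accuracy are symmetric in $Q-p$. As those authors point out, the Euclidean distance itself falls outside their class. The question touches several lines of work.

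\begin{enumerate}
\item In \emph{sampling and resampling}, US-PI is the rule that minimizes total variance. It appears in particle filtering~\cite{fc}, stream sampling~\cite{varopt}, and randomized linear solvers~\cite{ww}. A second algorithm in~\cite{eus} finds the optimum for any one smooth, strictly convex, additively separable divergence. Its output depends on the divergence.

\item \emph{Guarantees for many objectives} have been studied for second moments. Cohen~\cite{cohen} uses one sample to estimate many statistics. Wang and Li~\cite{wl} give a sharp worst-case covariance bound for sparsifications that preserve given linear statistics, which controls all quadratic losses together. We allow nonquadratic losses, and compare with the optimum for each loss and each~$p$.

\item In \emph{unbiased low-rank approximation}, the least mean squared Frobenius error was found by Benzing et al.~\cite{benzing}. Barnes, Cameron, and Howard~\cite{bch} attain it by applying US-PI to the singular values.

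\item In \emph{scheduling and resource allocation}, one seeks a single solution that is nearly optimal in all norms~\cite{azar} or for all symmetric convex costs~\cite{gm}. We borrow our notion of approximation from this literature.
\end{enumerate}

We show that exact independence of the loss is impossible for losses of the error, and we measure what it costs to recover it, either in accuracy or in additional coordinates. The lower bounds come from explicit examples, and apply to every unbiased procedure regardless of its running time.

\subsection{Sparsifying with Given Marginals}\label{sec:marginals}

Our losses ignore signs and order, and zero coordinates of $p$ can be discarded. We therefore assume $p_1\ge\cdots\ge p_n>0$ and $n>m\ge1$. The first $m$ coordinates are the \emph{head}. The \emph{tail} and its mass are
\[
v=(p_{m+1},\dots,p_n),\qquad a=\sum_{i>m}p_i .
\]

Let $s_1,\dots,s_n\in(0,1]$ have sum at most an integer $M$. Then some random set of at most $M$ indices contains each $i$ with probability $s_i$. For example, lay half-open intervals of lengths $s_i$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$~\cite{tille}. Putting $p_i/s_i$ in the selected coordinates and $0$ elsewhere gives an unbiased $M$-sparsification. We call this \emph{sparsifying with marginals $s$}. In these terms, US-PI uses $s_i=\min(1,p_i/l)$, where $l$ is chosen to make $\sum_i s_i=m$.

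\subsection{Universal Sparsification}

\begin{defn}
A \emph{symmetric loss} is a convex function $\Phi\colon\R^n\to[0,\infty)$ with $\Phi(0)=0$ that is invariant under permutations and sign changes of the coordinates. It is \emph{separable} if $\Phi(z)=\sum_i\varphi(|z_i|)$ for some $\varphi$. The \emph{power losses} are the separable losses $\norm{z}_r^r$ with $1<r<\infty$.
\end{defn}

\begin{defn}
An unbiased sparsification $\hQ$ of $p$ is \emph{$C$-universal} for a class of losses if
\begin{equation}\label{eq:univ}
\E\,\Phi\bigl((\hQ-p)/C\bigr)\le \E\,\Phi(Q-p)
\end{equation}
for every $\Phi$ in the class and every unbiased $m$-sparsification $Q$ of $p$. For an integer $0\le k\le m$, the \emph{price} of the class with $k$ extra coordinates is the infimum of the $C\ge1$ such that every $p$, in every dimension, has a $C$-universal unbiased $(m+k)$-sparsification.
\end{defn}

We call $Q$ a \emph{rival}, and write $Z=Q-p$ and $\hZ=\hQ-p$. The rival may be tailored to $\Phi$. When $\Phi$ is the $r$th power of a norm, \eqref{eq:univ} says that $(\E\norm{\hZ}^r)^{1/r}$ is within a factor $C$ of the optimum. Letting $r\to\infty$ shows that if $\hQ$ is $C$-universal for the power losses, then for every rival
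\begin{equation}\label{eq:sup}
\norm{Z}_\infty\le\tau\ \text{a.s.}\quad\Longrightarrow\quad\norm{\hZ}_\infty\le C\tau\ \text{a.s.}
\end{equation}

Our first main result, in Section~\ref{sec:sep}, is that the price of the separable losses with no extra coordinates is exactly $2$. The following rule attains it.

\framed{\textbf{Algorithm.} \emph{Universal Unbiased Sparsification (US-U).}\\
Let $\theta>0$ be the least number such that
\[
\#\{i: p_i>\theta\}+\sum_{i:\,p_i\le\theta}\frac{p_i}{2\theta}\le m .
\]
Set $s_i=1$ if $p_i>\theta$, and $s_i=p_i/(2\theta)$ if $p_i<\theta$. Give the indices with $p_i=\theta$, if any, values $s_i\in[1/2,1]$ that make $\sum_i s_i=m$. Sparsify with marginals $s$.}

The left side of the display is right-continuous in $\theta$ and decreases from $n$ to $0$. Its left limit is obtained by counting each tie as $1$ instead of $1/2$, so the ties can be settled as required.

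US-PI raises its sampled coordinates to the threshold above which coordinates are kept exactly. US-U raises them to twice that threshold. Such a gap is familiar from Russian roulette in particle transport~\cite{lux}. Here it lowers the universality factor from $3$ to the best possible value.

Section~\ref{sec:sym} treats general symmetric losses, and Section~\ref{sec:rank} treats matrices, where rank replaces sparsity. Table~\ref{tab} collects the prices.

\begin{table}[h]
\centering
\caption{The price of universality with budget $m+k$.}\label{tab}
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $k=0$ & $0<k<m$ & $k=m$\\\hline
vectors, separable & $2$ & in $(1,2]$ & $1$\\
vectors, symmetric & in $[m,5m+1]$ & in $[\frac m{k+1},\frac mk]$ & $1$\\
matrices, separable & $\infty$ & $\Theta((m/k)^{1/3})$ & $1$\\
matrices, symmetric & $\infty$ & $m/k$ & $1$
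\end{tabular}
\end{table}

\section{Additively Separable Losses}\label{sec:sep}

We first reduce all separable losses to a one-parameter family. A Lagrange multiplier for the sparsity constraint then reduces universality to an inequality in one coordinate. Finally, one family of examples shows that the resulting constants are sharp.

\subsection{Reduction to Hinge Losses}

For $t\ge0$, define the \emph{hinge loss}
\[
\Lambda_t(z)=\sum_i(|z_i|-t)_+ .
\]
A nonnegative convex $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ can be written as $\varphi(x)=\int(x-t)_+\,d\mu(t)$, for a nonnegative measure $\mu$ on $[0,\infty)$. So it suffices to prove \eqref{eq:univ} for the hinges. Note that $\Lambda_t(z/C)=\Lambda_{Ct}(z)/C$.

A coordinate of size $x$, sparsified with marginal $s$, contributes
\[
c_t(x,s)=(1-s)(x-t)_+ +\bigl(x-(x+t)s\bigr)_+
\]
to the expected hinge loss. Given $\lambda\ge0$, put
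\[
R_0=x+(x-t)_+,\quad R_1=\frac{t(x-t)_+ +\lambda x}{x+t},\quad R_2=\lambda .
\]
These are the values of $c_t(x,u)+\lambda u$ at $u=0$, $u=x/(x+t)$, and $u=1$.

\begin{lemma}[Coordinatewise certificate]\label{lem:cert}
Let $\sum_i s_i=m$. Suppose that for every $t\ge0$ there is a $\lambda\ge0$ such that every pair $(x,s)=(p_i,s_i)$ satisfies
\begin{equation}\label{eq:cert}
\frac{c_{Ct}(x,s)}{C}+\lambda s\le\min(R_0,R_1,R_2).
\end{equation}
Then sparsifying with marginals $s$ is $C$-universal for the separable losses.
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:cert}.
\end{proof}

\subsection{The Sharp Constants}

The hard instances consist of $m$ ones and a tail of mass $a$ divided into many equal parts:
\begin{equation}\label{eq:dust}
p^{(N)}=(\underbrace{1,\dots,1}_{m},\underbrace{a/N,\dots,a/N}_{N}).
\end{equation}
To keep its largest error small, a sparsification must often drop some of the ones to make room for the tail. The power losses with $r$ close to $1$ limit how often it may do so.

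\begin{lemma}\label{lem:drop}
Fix $m,k,a$, and $C$. Suppose that for each large $N$, some unbiased $(m+k)$-sparsification of $p^{(N)}$ is $C$-universal for the power losses, and let $d_N$ be the expected number of head coordinates that it sets to zero. Then
\[
a+2\liminf_{N\to\infty}d_N\le Ca .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

\begin{theorem}\label{thm:two}
Let $m\ge1$.
\begin{enumerate}[(a)]
\item For every $p$, US-U is $2$-universal for the separable losses. For every $C<2$, some $p$ has no unbiased $m$-sparsification that is $C$-universal, even for the power losses.
\item For every $p$, US-PI is $3$-universal for the separable losses. For every $C<3$, there is a $p$ for which it is not $C$-universal, even for the power losses.
\end{enumerate}
\end{theorem}

The same examples show that the obstruction persists until the budget is doubled.

\begin{theorem}\label{thm:curve}
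The price $C$ of the power losses with $k$ extra coordinates satisfies
\begin{equation}\label{eq:curve}
\frac{C-1}{2}\ge\frac yC-\frac km\,y(1+y)\qquad\text{for all }0<y\le1 .
\end{equation}
In particular, $C>1$ whenever $k<m$.
\end{theorem}

Both theorems are proved in Appendices~\ref{pf:upper} and~\ref{pf:lower}.

\section{Symmetric Losses}\label{sec:sym}

Without separability, a rival can gain by making its errors occur together. For instance, it can ignore the tail nearly always, and on rare occasions devote all $m$ coordinates to it. One deterministic vector limits what any such strategy can achieve.

\begin{lemma}[Error floor]\label{lem:floor}
Let $w=(a/m,\dots,a/m,v)\in\R^n$, with $m$ copies of $a/m$. Every rival and every symmetric loss satisfy $\E\,\Phi(Z)\ge\Phi(w)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:floor}.
\end{proof}

To approach this floor we keep the head and sample the tail. The rule is an instance of the induced compressor of Horv\'ath and Richt\'arik~\cite{hr}; our contribution is the comparison with all rivals.

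\framed{\textbf{Algorithm.} \emph{Unbiased Sparsification of the Tail (US-T).}\\
Let $1\le k\le m$. If $n\le m+k$, return $p$. Otherwise, keep the head exactly and apply US-PI with budget $k$ to the tail.}

\begin{theorem}\label{thm:sym}
For $1\le k\le m$, US-T is $(m/k)$-universal for the symmetric losses. For $k=0$, their price is at most $5m+1$. Conversely, for $0\le k\le m$ and $1<r\le\infty$, the two losses $\norm{z}_r$ and $\norm{z}_r^2$ already have price at least
\[
\Bigl(\frac{m}{k+1}\Bigr)^{1-1/r}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:sym}.
\end{proof}

Taking $r=2$ and $k=0$ shows that the Euclidean distance cannot be added to the class in~\cite{eus}, even approximately. No rule guarantees a factor below $\sqrt m$ for both the mean and the root mean square of that distance. Theorems~\ref{thm:curve} and~\ref{thm:sym} together show that $2m$ is the least budget at which every $p$ has a $1$-universal sparsification, for power, separable, and symmetric losses alike.

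\section{Low-Rank Approximation}\label{sec:rank}

Let $P$ be a real or complex matrix of rank $n>m$. A rival is now a random matrix with mean $P$ and rank at most $m$, while $\hQ$ has mean $P$ and rank at most $m+k$. Losses are applied to the singular values of the error, and prices are defined as before.

For squared Frobenius error, this problem reduces to sparsifying the singular values~\cite{bch}. Its prices, however, differ from those for vectors. Take $P=\diag(1,\epsilon^2)$ with $\epsilon$ small, and $m=1$. A diagonal rival must sometimes drop the entry $1$. The rank-one rival
\begin{equation}\label{eq:sign}
\begin{pmatrix}1&\pm\epsilon\\ \pm\epsilon&\epsilon^2\end{pmatrix},
\end{equation}
with one uniformly random sign as in~\cite{benzing}, always has spectral error $\epsilon$. On the other hand, its trace-norm error is $2\epsilon$, while that of US-PI has mean less than $4\epsilon^2$. We show that no unbiased rank-one approximation combines these two advantages, and we determine how much extra rank helps.

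\begin{theorem}\label{thm:rank}
For matrices and $1\le k\le m$, the price of the symmetric losses is exactly $m/k$, and the price of the separable losses lies between $\frac15(m/k)^{1/3}$ and $9(m/k)^{1/3}$. For $k=0$, both prices are infinite.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

\section{Generalizations and Open Questions}

The proof of Lemma~\ref{lem:cert} uses only the expected number of nonzero coordinates of the rival. Hence the factors $2$ and $3$ also hold against rivals that meet the sparsity constraint only on average. They hold for every way of sampling with the stated marginals.

We have not found the exact price of the separable losses for vectors when $0<k<m$. The bound \eqref{eq:curve} is tight at $k=0$ and at $k=m$. Is it tight in between?

Finally, US-PI preserves the sum of the coordinates of a positive vector, and US-U in general does not. If $\hQ$ must preserve the sum while the rivals need not, Theorem~\ref{thm:two} places the price of the separable losses at $k=0$ between $2$ and $3$. We do not know its value.

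\appendices

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{pf:cert}

Let $Q$ be a rival and $u_i=\Pr(Q_i\ne0)$, so that $\sum_i u_i\le m$. As in the coordinate concentration argument of~\cite{eus}, Jensen's inequality gives
\begin{align*}
\E(|Z_i|-t)_+&\ge(1-u_i)(p_i-t)_+\\
&\quad+\bigl(\E[(Q_i-p_i-t)\mathbf 1_{Q_i\ne0}]\bigr)_+\\
&=c_t(p_i,u_i).
\end{align*}
The function $u\mapsto c_t(x,u)+\lambda u$ is affine on each side of $x/(x+t)$. Its minimum on $[0,1]$ is therefore $\min(R_0,R_1,R_2)$. Summing \eqref{eq:cert} over the coordinates yields
\[
\E\Lambda_t(\hZ/C)+\lambda m\le\E\Lambda_t(Z)+\lambda\sum_i u_i .
\]
This proves \eqref{eq:univ} for every hinge. Integrating over $t$ proves it for every separable loss.\hfill$\square$

\subsection{The Upper Bounds in Theorem~\ref{thm:two}}\label{pf:upper}

Write $X$ for the left side of \eqref{eq:cert}. If $s=1$ and $\lambda\le x-t$, then \eqref{eq:cert} holds. Indeed, $X=\lambda\le R_0$, and $R_1$ is a weighted average of $x-t$ and $\lambda$.

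\emph{US-U.} Rescale so that $\theta=1$, and let $C=2$. No error exceeds $2$, so for $t\ge1$ we may take $\lambda=0$. For $t<1$ take $\lambda=1-t$. The observation above handles $x\ge1$ with $s=1$. Since $X$ is convex in $s$, the ties and all remaining coordinates are covered once we treat $0<x\le1$ with $s=x/2$. In that case
\[
X=\frac{2-x}{4}(x-2t)_+ +\frac x4(2-x-2t)_+ +\frac{\lambda x}{2}.
\]
The three terms are at most $(x-t)_+$, $x/2$, and $x/2$, so $X\le R_0$. Next, $(x-2t)_+\le\lambda x$ and $(2-x-2t)_+\le\lambda(2-x)$, so
\[
X\le\lambda\,x(3-x)/2\le\lambda=R_2 .
\]

It remains to compare $X$ with $R_1$. If $x>2t$, then also $2-x-2t>0$, and expanding gives
\[
X=x-t+\frac{x(1-x-t)}{2},\qquad R_1=x-t+\frac{x(1-x)}{x+t}.
\]
Thus $X\le R_1$, because $x+t\le2$. If $x\le2t$, then
\[
\frac Xx=\max\Bigl(\frac\lambda2,\ \lambda-\frac x4\Bigr),\qquad \frac{R_1}{x}\ge\frac{\lambda}{x+t}\ge\frac\lambda2 .
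\]
Moreover,
\[
\lambda-\frac{\lambda}{x+t}=\frac{\lambda(x-\lambda)}{x+t}\le\frac x4 .
\]
This is clear if $x\le\lambda$. Otherwise $x+t>1$, and $\lambda(x-\lambda)\le x^2/4\le x/4$. Hence $X\le R_1$ again, and Lemma~\ref{lem:cert} applies.

\emph{US-PI.} Rescale so that $l=1$, and let $C=3$. No error exceeds $1$, so for $t\ge1/3$ we take $\lambda=0$. For $t<1/3$ take $\lambda=2/3$. The case $x\ge1$ is handled as before. For $x<1$ we have $s=x$ and $X=(c+2x)/3$, where
\[
c=(1-x)(x-3t)_+ +x(1-x-3t)_+ .
\]
The bound $c\le(x-t)_+ +x$ gives $X\le R_0$. The bound $c\le2x(1-x)$ gives $X\le\frac23x(2-x)\le R_2$. The inequality $X\le R_1$ is equivalent to
\begin{equation}\label{eq:three}
(x+t)c\le2x(1-x-t)+3t(x-t)_+ .
\end{equation}

Suppose first that $x+t\le1$. We have
\[
(1-x)(x-3t)=x(1-x-t)+t(4x-3)
\]
and $4x-3\le3(x-t)$. So $c$ itself is at most the right side of \eqref{eq:three}, which suffices.

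Suppose instead that $x+t>1$, and put $\xi=1-x<t$. Then $c=\xi(x-3t)_+$, so the left side of \eqref{eq:three} is at most $\xi x^2\le\xi x$. The right side is $\xi x+x(\xi+t)-3t^2$. Since $\xi+t<2/3$,
\[
x(\xi+t)=t+\xi(1-\xi-t)\ge t\ge3t^2 .
\]
This proves \eqref{eq:three}, and Lemma~\ref{lem:cert} applies.\hfill$\square$

\subsection{Lemma~\ref{lem:drop} and the Lower Bounds in Theorems~\ref{thm:two} and~\ref{thm:curve}}\label{pf:lower}

Write $\delta=a/N$, $M=m+k$, and $s_i=\Pr(\hQ_i\ne0)$. We take $N$ large enough that $\delta\le1$ and $N>M$.

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
Fix $r>1$ and $0<\eta<1$. At most $M$ tail coordinates of $\hQ$ are nonzero, and their sum has mean $a$. The sum of $|\hZ_i|$ over these coordinates therefore has mean at least $a-M\delta$. For a head coordinate, $\E\hZ_i=0$ implies $\E|\hZ_i|=2\E(-\hZ_i)_+\ge2(1-s_i)$. By the inequalities of H\"older and Jensen,
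\[
\E\norm{\hZ}_r^r\ge M^{1-r}(a-M\delta)^r+m^{1-r}(2d_N)^r .
\]
The rival with marginals $1-\eta/m$ on the head and $\eta/N$ on the tail has
\[
\E\norm{Z}_r^r\le\eta+m\Bigl(\frac{\eta}{m-\eta}\Bigr)^r+\eta\Bigl(\frac a\eta\Bigr)^r+N\delta^r .
\]
Insert these bounds into $\E\norm{\hZ}_r^r\le C^r\,\E\norm{Z}_r^r$. Let $N\to\infty$, so that $N\delta^r\to0$, and then let $r\downarrow1$. We obtain
\[
a+2\liminf_N d_N\le C\Bigl(\eta+\frac{m\eta}{m-\eta}+a\Bigr).
\]
Now let $\eta\downarrow0$.
\end{proof}

To prove Theorem~\ref{thm:curve}, let $C$ be any number above the price. Put $\tau=1/y\ge1$, and take $a=m\tau^2/(1+\tau)$ in \eqref{eq:dust}. The marginals $p_i/(p_i+\tau)$ have sum at most $m/(1+\tau)+a/\tau=m$. They define a rival whose $i$th error has size $p_i$ or $\tau$, so \eqref{eq:sup} gives $\norm{\hZ}_\infty\le C\tau$. For a tail coordinate it follows that $\delta=\E\hQ_i\le s_i(\delta+C\tau)$. Since $\sum_i s_i\le m+k$,
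\[
d_N\ge\sum_{i>m}s_i-k\ge\frac{a}{\delta+C\tau}-k .
\]
Lemma~\ref{lem:drop} now gives $(C-1)/2\ge1/(C\tau)-k/a$, which is \eqref{eq:curve}. By continuity it also holds at the price itself. If $k<m$, then $C=1$ violates \eqref{eq:curve} for small $y$. This proves Theorem~\ref{thm:curve}.

With $k=0$ and $y=1$, \eqref{eq:curve} reads $C(C-1)\ge2$. Thus $C\ge2$, which completes Theorem~\ref{thm:two}(a).

For part (b), apply US-PI to \eqref{eq:dust} with an arbitrary $a>0$. Then $l=1+a/m$ and $d_N=m(1-1/l)=a/l$. If US-PI is always $C$-universal for the power losses, Lemma~\ref{lem:drop} gives $C\ge1+2/l$. Letting $a\downarrow0$ gives $C\ge3$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:floor}}\label{pf:floor}

We prove the lemma for $P=\diag(p)$ and any rival of rank at most $m$. The vector statement is the case of diagonal rivals.

Write $\Her A=(A+A^*)/2$, and let $\norm{A}_{(J)}$ be the sum of the $J$ largest singular values of $A$. This is a norm for $J\ge1$. We use two standard facts~\cite[Chapters~II--IV]{bhatia}. First, if $\norm{A}_{(J)}\le\norm{B}_{(J)}$ for all $J$, then $\Phi(A)\le\Phi(B)$ for every symmetric loss. In particular, $\Phi$ is nondecreasing in the absolute value of each coordinate, and $\Phi(\Her A)\le\Phi(A)$. Second, if a Hermitian matrix is compressed to a subspace of codimension $m$, the $j$th largest eigenvalue of the compression lies between the $(m+j)$th and the $j$th largest eigenvalues of the matrix.

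Choose a subspace of $\ker Q$ of dimension $n-m$. On it, $-\Her Z$ and $P$ have the same compression. Hence the $j$th largest eigenvalue of $-\Her Z$ is at least $v_j$, for $j\le n-m$. The other $m$ eigenvalues of $\Her Z$ then have sum at least $\tr\Her Z+a$. Let $Y$ be the average of their absolute values. Since $\E Z=0$, we have $\E Y\ge a/m$. By symmetry and convexity, replacing $m$ coordinates by their average cannot increase $\Phi$, so
\[
\Phi(Z)\ge\Phi(\Her Z)\ge\Phi(Y,\dots,Y,v).
\]
Jensen's inequality and monotonicity finish the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sym}}\label{pf:sym}

\emph{Upper bound for $k\ge1$.} Assume $n>m+k$. The level $l$ used on the tail satisfies $k=\sum_j\min(1,v_j/l)\le a/l$. So the $k$ selected tail coordinates have errors of size at most $l\le a/k$. Every other tail coordinate has an error of size $v_j$, and the head has no error. Permute the selected coordinates into the head, which is possible since $k\le m$. Then $|\hZ|\le(m/k)w$ coordinatewise. By Lemma~\ref{lem:floor}, every realization satisfies $\Phi(k\hZ/m)\le\Phi(w)\le\E\Phi(Z)$.

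\emph{Upper bound for $k=0$.} Keep the first $m-1$ coordinates. Choose one index $i\ge m$ with probability $p_i/(p_m+a)$, and give it the value $p_m+a$. With $e_i$ denoting a unit coordinate vector,
\[
\hZ=-(0,v)+m\cdot\frac am\,e_i+p_m(e_i-e_m).
\]
The last term is nonzero with probability at most $a/p_m$. Let $\psi(x)=\Phi(xe_1)$ and $C=5m+1$. Since $C\ge m+3$ and $\Phi(0)=0$, convexity gives
\begin{equation}\label{eq:kzero}
C\,\E\Phi(\hZ/C)\le\Phi(0,v)+m\,\psi\Bigl(\frac am\Bigr)+\frac{2a}{p_m}\,\psi(p_m).
\end{equation}
Let $L=\E\Phi(Z)$ be the loss of a rival. Both $\Phi(0,v)$ and $\psi(a/m)$ are at most $\Phi(w)\le L$.

Let $F$ be the event that the rival has a nonzero tail coordinate. On $F$ some head coordinate vanishes, so $\norm{Z}_\infty\ge p_m$, and the tail of $Q$ sums to at most $m(p_m+\norm{Z}_\infty)\le2m\norm{Z}_\infty$. Thus $\E[\mathbf 1_F\norm{Z}_\infty]\ge a/(2m)$. As $\psi(x)/x$ is nondecreasing,
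\[
L\ge\E[\mathbf 1_F\,\psi(\norm{Z}_\infty)]\ge\frac{\psi(p_m)}{p_m}\cdot\frac{a}{2m}.
\]
The right side of \eqref{eq:kzero} is therefore at most $(1+m+4m)L=CL$.

\emph{Lower bound.} Let $p$ have $m-1$ large coordinates equal to $H\ge1$, and $N>m$ small coordinates equal to $1/N$. Put $\kappa=1-1/r$. The small coordinates have $\ell_r$ norm $\epsilon=N^{-\kappa}$.

One rival keeps the large coordinates and puts $1$ on a uniformly random small coordinate. It has $\norm{Z}_r\le2$. A second rival, with probability $\eta$, puts $1/(m\eta)$ on a uniformly random set of $m$ small coordinates. Otherwise it puts $H/(1-\eta)$ on the large coordinates. It has $\E\norm{Z}_r\le\epsilon+m^{-\kappa}+2\eta mH$. Letting $\eta\downarrow0$, we see that a $C$-universal $\hQ$ satisfies
\[
\E\norm{\hZ}_r^2\le4C^2,\qquad \E\norm{\hZ}_r\le C(\epsilon+m^{-\kappa}).
\]

Let $T$ be the sum of the small coordinates of $\hQ$, so that $\E T=1$. If no large coordinate of $\hQ$ vanishes, at most $k+1$ small ones are nonzero, and $T\le(k+1)^\kappa(\norm{\hZ}_r+\epsilon)$. Otherwise $\norm{\hZ}_r\ge H$, and
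\[
T\le(m+k)(\norm{\hZ}_r+1)\le2(m+k)\norm{\hZ}_r^2/H .
\]
Taking expectations,
\[
1\le(k+1)^\kappa\bigl(C(\epsilon+m^{-\kappa})+\epsilon\bigr)+8(m+k)C^2/H .
\]
Letting $H,N\to\infty$ gives $C\ge(m/(k+1))^\kappa$.\hfill$\square$

\section{Low-Rank Approximation}\label{app:rank}

By the singular value decomposition we may take $P=\diag(p)$, of size $n\times n$. Compressing a rival to this block preserves unbiasedness, and increases neither its rank nor any singular value of its error. Block subscripts $1$ and $2$ refer to the head and the tail. We write $\norm{\cdot}$ for the spectral norm and $\norm{\cdot}_{\mathrm{tr}}$ for the trace norm. Implication \eqref{eq:sup} holds for the spectral norm, by the same limit.

Lemma~\ref{lem:floor} was proved for matrix rivals. Hence US-T, applied to the diagonal of $P$, is $(m/k)$-universal for the symmetric losses. It remains to prove the lower bounds in Theorem~\ref{thm:rank} and the upper bound for separable losses.

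\subsection{Lower Bounds}

\begin{lemma}\label{lem:schur}
Let $P=\diag(HI_m,\delta I_N)$. Suppose that $\hQ$ has mean $P$ and rank at most $m+k$, and that $\norm{\hZ}\le b\le H/2$ almost surely. Then
\[
N\delta\le k\bigl(\delta+\E\norm{\hZ}\bigr)+\frac{4b}{H}\,\E\norm{\hZ}_{(m)} .
\]
\end{lemma}

\begin{proof}
The block $\hQ_{11}$ is invertible, with $\norm{\hQ_{11}^{-1}}\le2/H$. Let $G=\hZ_{21}\hQ_{11}^{-1}\hZ_{12}$. Since $\hZ_{12}$ has $m$ rows, $\norm{G}_{\mathrm{tr}}\le(2b/H)\norm{\hZ}_{(m)}$. The Schur complement $\hQ_{22}-G$ has rank at most $k$, so
\[
|\tr\hQ_{22}|\le\norm{\hQ_{22}-G}_{(k)}+\norm{G}_{\mathrm{tr}}\le k\norm{\hQ_{22}}+2\norm{G}_{\mathrm{tr}} .
\]
Take expectations, using $\norm{\hQ_{22}}\le\delta+\norm{\hZ}$.
\end{proof}

\emph{Symmetric losses.} Let $\delta=m/N\le1\le H$. One rival matches the head indices to a uniformly random set of $m$ tail indices. On each pair it places
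\[
\begin{pmatrix}H&\pm\sqrt H\\ \pm\sqrt H&1\end{pmatrix}
\]
with a random sign. It has $\norm{Z}\le\sqrt H+1$. A second rival is diagonal. With probability $\eta$ it puts $1/\eta$ on $m$ uniformly random tail indices, and otherwise it puts $H/(1-\eta)$ on the head. It has $\E\norm{Z}\le1+\delta+2\eta H$.

So a $C$-universal $\hQ$ has $\norm{\hZ}\le b=C(\sqrt H+1)$ and $\E\norm{\hZ}\le C(1+\delta)$. For large $H$, Lemma~\ref{lem:schur} gives
\[
m\le k\delta+(k+4bm/H)\,C(1+\delta).
\]
Letting $H,N\to\infty$ gives $m\le kC$.

\emph{Separable losses.} Given $C\ge1$, put $\epsilon=1/(32C^2)$ and $P=\diag(I_m,\epsilon^2I_m)$. The rival made of $m$ copies of \eqref{eq:sign} has $\norm{Z}=\epsilon$. Another rival equals $(1+\epsilon^2)\diag(I_m,0)$ with probability $1/(1+\epsilon^2)$, and $(1+\epsilon^2)\diag(0,I_m)$ otherwise. It has $\E\norm{Z}_{\mathrm{tr}}\le4m\epsilon^2$.

So a $C$-universal $\hQ$ has $\norm{\hZ}\le C\epsilon$ and $\E\norm{\hZ}_{\mathrm{tr}}\le4Cm\epsilon^2$. By Lemma~\ref{lem:schur},
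\[
m\epsilon^2\le k(\epsilon^2+C\epsilon)+16C^2m\epsilon^3\le\tfrac{33}{32}\,kC\epsilon+\tfrac12m\epsilon^2 .
\]
Hence $m\le66\,kC^3$, which implies $C\ge\frac15(m/k)^{1/3}$ for $k\ge1$. For $k=0$ it is a contradiction, so both prices are infinite.

\subsection{A Sharper Bound on Rivals}

List the head in increasing order as $h_1\le\cdots\le h_m$, so that $P=\diag(h,v)$, and put
\[
\gamma_j(x)=\frac{x^2}{h_j+x}.
\]
Both $\gamma_j(x)$ and $\gamma_j(x)/x$ increase with $x>0$. Let $d=\min(m,n-m)$. Put $\tilde v_j=v_j$ for $j<d$, and $\tilde v_d=\sum_{j\ge d}v_j$. Define
\[
U(x)=\max_{0\le J\le d}\ \sum_{j\le J}\bigl(\tilde v_j-\gamma_j(x)\bigr).
\]
Since $\Lambda_t(A)=\max_{J\ge0}(\norm{A}_{(J)}-Jt)$, we have
\begin{equation}\label{eq:subadd}
\Lambda_{t+t'}(A+B)\le\Lambda_t(A)+\Lambda_{t'}(B).
\end{equation}
Lemma~\ref{lem:floor} also gives $\Lambda_t(v)\le\E\Lambda_t(Z)$ for every rival.

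\begin{lemma}\label{lem:U}
Every rival satisfies $U(4t)\le2\,\E\Lambda_t(Z)$ for all $t>0$.
\end{lemma}

\begin{proof}
Put $\tau=2t$ and $W=\Her Q-\diag(h,0)=\Her Z+\diag(0,v)$. Let $X$ and $Y$ be the positive parts of the Hermitian matrices $W-\tau I$ and $-W-\tau I$. Then
\begin{equation}\label{eq:sandwich}
-\tau I-Y\preceq W-X\preceq\tau I ,
\end{equation}
and by \eqref{eq:subadd},
\begin{equation}\label{eq:XY}
\E(\tr X+\tr Y)=\E\Lambda_\tau(W)\le2\,\E\Lambda_t(Z).
\end{equation}

Let $D=\diag(h,0)+\tau I$ and $T=D^{-1/2}(\Her Q-X)D^{-1/2}$. By \eqref{eq:sandwich}, $T\preceq I$. The quadratic form of $\Her Q-X$ is nonpositive on $\ker Q$, so $T$ has at most $m$ positive eigenvalues. Thus $T\preceq\Pi$ for some orthogonal projection $\Pi$ of rank $m$. Using \eqref{eq:sandwich} again,
\[
0\preceq I-\Pi\preceq I-T\preceq D^{-1/2}(2\tau I+Y)D^{-1/2}.
\]

Write $\Pi=VV^*$, where $V$ has $m$ orthonormal columns, head block $V_1$, and tail block $V_2$. We have $V_2^*V_2=I-V_1^*V_1$, and $V_1$ is square. Hence $\Pi_{22}$ and $I-\Pi_{11}$ have the same nonzero eigenvalues. For $J\le d$, the head block of the last display gives
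\[
\norm{\Pi_{22}}_{(J)}=\norm{I-\Pi_{11}}_{(J)}\le\sum_{j\le J}\frac{2\tau}{h_j+\tau}+\frac{\tr Y}{\tau}.
\]

The tail block of $T\preceq\Pi$ reads $\Her Q_{22}\preceq X_{22}+\tau\Pi_{22}$. Sum its first $J$ diagonal entries if $J<d$, and all of them if $J=d$. Since $\Pi_{22}$ has rank at most $d$, in both cases its entries contribute at most $\norm{\Pi_{22}}_{(J)}$. Taking expectations,
\[
\sum_{j\le J}\tilde v_j\le\E(\tr X+\tr Y)+2\sum_{j\le J}\gamma_j(\tau).
\]
Now use \eqref{eq:XY} and $2\gamma_j(2t)\le\gamma_j(4t)$.
\end{proof}

\subsection{The Upper Bound for Separable Losses}

We first divide the tail among the head indices. Let $x>0$ be the least number with $U(x)=0$. Some $J\ge1$ then has $\sum_{j\le J}(\tilde v_j-\gamma_j(x))=0$. Set $x_1=\cdots=x_J=x$, and repeat the procedure on the indices $J+1,\dots,d$. At level $x$, all partial sums starting from $J+1$ are nonpositive, so the next level is at most $x$. We obtain $x_1\ge\cdots\ge x_d>0$.

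The numbers $g_j=\gamma_j(x_j)$ are nonincreasing. Their partial sums are at least those of $\tilde v$, with equality at the end of each round. So $g$, padded with zeros, majorizes $v$, and $v$ is a convex combination of permutations of this padded vector~\cite[Chapter~II]{bhatia}. In other words, there is a random injection $\pi$ from $\{1,\dots,d\}$ to the tail indices with $\E\sum_j g_je_{\pi(j)}=(0,v)$. Moreover, for every $x>0$,
\begin{equation}\label{eq:gU}
\sum_j g_j\Bigl(1-\frac{x}{x_j}\Bigr)_+\le\sum_{j:\,x_j>x}\bigl(g_j-\gamma_j(x)\bigr)\le U(x).
\end{equation}
The first inequality holds because $\gamma_j(x)/x$ increases. The second holds because $\{j:x_j>x\}$ consists of the indices of an initial sequence of rounds.

Let $\rho=(m/k)^{1/3}\ge1$. Start from $\diag(h,0)$. Independently of $\pi$, declare each $j\le d$ \emph{active} with a probability $\eta_j$. For each active $j$, add a block $B_j$ on the rows and columns $j,\pi(j)$. There are two cases.

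\begin{enumerate}
\item If $h_j\le\rho^2x_j$, put $f_j=\gamma_j(\rho x_j)$ and $\eta_j=g_j/f_j\le1$. With a uniformly random sign, let
\[
B_j=\begin{pmatrix}0&\pm\sqrt{h_jf_j}\\ \pm\sqrt{h_jf_j}&f_j\end{pmatrix}.
\]
Adding $B_j$ does not increase the rank. Its eigenvalues are $\rho x_j$ and $f_j-\rho x_j\in[-\rho x_j,0]$. Also
\[
\eta_j\,\rho x_j=g_j\,\frac{h_j+\rho x_j}{\rho x_j}\le(\rho+1)g_j .
\]

\item If $h_j>\rho^2x_j$, put $B_j=\diag(0,\rho x_j)$ and $\eta_j=g_j/(\rho x_j)\le\rho^{-3}=k/m$. These probabilities sum to at most $k$. By Section~\ref{sec:marginals}, we can arrange that at most $k$ such indices are ever active.
\end{enumerate}

Let $B$ be the sum of the added blocks, and $\hQ=\diag(h,0)+B$. Then $\hQ$ has rank at most $m+k$. Given $\pi$, index $j$ contributes mean $g_j$ to the diagonal entry $\pi(j)$ and mean zero elsewhere, so $\E\hQ=P$.

The blocks occupy disjoint pairs of indices. In both cases $\norm{B_j}\le\rho x_j$ and $\eta_j\rho x_j\le(\rho+1)g_j$. For $t>0$ and any rival, \eqref{eq:gU} and Lemma~\ref{lem:U} give
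\begin{align*}
\E\Lambda_{4\rho t}(B)&\le2\sum_j\eta_j\,\rho x_j\Bigl(1-\frac{4t}{x_j}\Bigr)_+\\
&\le2(\rho+1)\,U(4t)\le4(\rho+1)\,\E\Lambda_t(Z).
\end{align*}
Put $C=4\rho+5$. Since $\hZ=B-\diag(0,v)$ and $C\ge4\rho+1$, inequality \eqref{eq:subadd} yields
\[
\E\Lambda_t(\hZ/C)\le\frac{\E\Lambda_{4\rho t}(B)+\Lambda_t(v)}{C}\le\E\Lambda_t(Z).
\]
The case $t=0$ follows by monotone convergence. Thus $\hQ$ is $C$-universal for the separable losses, with $C\le9(m/k)^{1/3}$. This completes the proof of Theorem~\ref{thm:rank}.\hfill$\square$

\end{document}
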